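\documentclass[conference,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\bad}{\boldsymbol{!}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\Ca}{C_{\mathrm{auth}}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}

\begin{document}

\title{A short proof of the Graves--Yu--Spasojevic inner bound for keyless authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and an adversary, Eve, transmit simultaneously to Bob over a memoryless channel with finite alphabets. There is no shared key, and Eve knows the code and the message but not Alice's private randomness. Graves, Yu and Spasojevic gave an inner bound on the rate of authenticated communication in this model, under a non-simulation condition (which we read as exempting trivial simulations). We give a short proof of their bound. The condition yields a way of sending bits in which Eve is unlikely to turn a zero into a one. It is then enough to follow an ordinary channel code with a random fingerprint of the message and the bitwise complement of that fingerprint. Apart from Shannon's coding theorem for the channel without Eve, the error analysis consists of one variance computation and a count of the roots of a polynomial.
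\end{abstract}

\section{Introduction}

This paper concerns authentication without a shared key when the adversary transmits at the same time as the sender. Alice and Eve control the two inputs of a discrete memoryless multiple access channel (DM-MAC), and Bob observes its output. Eve knows the code and the message, though not the random choices made by Alice's encoder. Bob has to recover the message when Eve is silent, and must avoid accepting a wrong one when she is not. Graves, Yu and Spasojevic~\cite{GYS} gave a single-letter inner bound on the rates at which this is possible. Our aim is a short proof of that bound.

Simmons~\cite{Simmons} developed the theory of authentication for parties who share a key. Maurer~\cite{Maurer} replaced the key by correlated observations and Jiang~\cite{Jiang} replaced it by a noisy channel, in both cases assuming that Eve cannot simulate Alice. The condition in~\cite{GYS} is of the same kind. The proof there draws a random codebook and counts the rival codewords of each joint type with the inputs of Alice and Eve.

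Later work went beyond the bound. For an Eve who does not know the message, Kosut and Kliewer~\cite{KK} showed that the authentication capacity is either zero or the capacity of the channel without Eve. Beemer et al.~\cite{Structured} gave structured codes for a class of binary-input channels. Sangwan et al.~\cite{Sangwan} built on~\cite{KK} to improve the bound of~\cite{GYS}; see the account in~\cite{Myopic}. A recurring design in this literature sends the message with an ordinary code, and then sends a random hash of it with a short authentication code (see~\cite{AWGN}). The difficulty then lies in constructing the short code.

The closest works, and the simplest earlier route to the bound that we know, are those of Bakshi and Kosut~\cite{BK} and of Bakshi, Prabhakaran, Dey and Kosut~\cite{BPDK}, which treat adversaries with additional observations. They start from two input signals, one of which Eve cannot make look like the other. From an exponentially large family of sets with controlled overlaps they build an authentication code of positive rate. They compose it with an Ahlswede--Dueck identification code~\cite{AD} and append the result to an ordinary code.

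We keep their two phases, their two signals and their test on the output type, but dispense with the code of positive rate. A fingerprint of the message has only $O(\log n)$ bits, so each bit can be given a long slot of its own. Bob then sees, with high probability, errors in one direction only, and sending each bit along with its complement exposes all of them. This last device is classical~\cite{Freiman}, and it was applied to keyless authentication of on--off radio signals in the integrity codes of \v{C}agalj et al.~\cite{Icodes}. The fingerprint is the standard polynomial test for equality~\cite{KN}. Our contribution is the short proof obtained by combining these ideas; the achievable rates were already known.

\section{Notation}

All alphabets are finite and are written in script letters. We write $x^n=(x_1,\dots,x_n)$, and $P_X$ for the distribution of $X$. The \emph{type} of a sequence is its empirical distribution. Distributions on $\mcf{Y}$ are regarded as vectors, with Euclidean norm $\|\cdot\|$, and $\conv$ denotes the convex hull. For binary strings, $\overline{t}$ is the bitwise complement of $t$, and $t'\le t$ means $t'_j\le t_j$ for every $j$.

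\section{Channel Model}

We use the model of~\cite{GYS}. The DM-MAC $P_{Y|X,V}$ takes $X\in\mcf{X}$ from Alice and $V\in\mcf{V}$ from Eve, and gives $Y\in\mcf{Y}$ to Bob. A distinguished letter $\emptyset\in\mcf{V}$ stands for Eve's silence. Alice has a stochastic encoder $f:\mcf{M}\to\mcf{X}^n$. Bob has a decoder $\varphi:\mcf{Y}^n\to\mcf{M}\cup\{\bad\}$, where $\bad$ reports an intrusion. Eve chooses $v^n$ knowing $f$, $\varphi$ and the message $m$, but without seeing the outcome of the encoder's random choices.

When Eve is silent, Alice faces an ordinary memoryless channel, of capacity
\[
C_\emptyset=\max_{P_X} I(Y;X|V=\emptyset).
\]
The only coding result we quote is Shannon's theorem for this channel~\cite[Theorem~7.7.1]{CT}: for each $R'<C_\emptyset$ there are codes of length $N=1,2,\dots$, with at least $2^{NR'}$ messages, whose maximal error probability tends to $0$.

\section{Theorems and Definitions}\label{sec:def}

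\begin{define}
An $(n,R,\epsilon_1,\epsilon_2)$ authentication code is a pair $(f,\varphi)$ with $|\mcf{M}|\ge 2^{nR}$ such that, for every $m\in\mcf{M}$ and every $v^n\in\mcf{V}^n$,
\begin{align*}
\Pr\{\varphi(Y^n)\neq m \mid m,\emptyset^n\}&\le\epsilon_1,\\
\Pr\{\varphi(Y^n)\notin\{m,\bad\}\mid m,v^n\}&\le\epsilon_2 .
\end{align*}
A rate $R$ is achievable if, for all $\epsilon_1,\epsilon_2>0$, such codes exist for all large $n$. The supremum of the achievable rates is $\Ca$.
\end{define}

The error probabilities in~\cite{GYS} are averages of these over the message and Eve's choice, so our requirements imply theirs. The bound there is stated for the limit of the best rate as $n\to\infty$ and $\epsilon_1,\epsilon_2\to0$. As usual, we take the limit in $n$ first.

The bound involves an auxiliary variable $U$, specified by $P_U$ and $P_{X|U}$. We discard values of $U$ that have probability zero, and put
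\[
W_{u,v}(y)=\sum_x P_{Y|X,V}(y|x,v)P_{X|U}(x|u).
\]
Thus $I(Y;U|V=\emptyset)$ is computed from $P_U(u)W_{u,\emptyset}(y)$.

\begin{define}\label{def:U}
A simulation of $U$ is a distribution $P_{U,V,U'}$ under which $U$ and $U'$ both have distribution $P_U$ and
\begin{equation}\label{eq:sim}
\sum_{u,v}P_{U,V|U'}(u,v|u')\,W_{u,v}=W_{u',\emptyset}\quad\text{for all }u'.
\end{equation}
It is trivial if $\Pr\{U=U'\}=1$ or $\Pr\{V=\emptyset\}=1$. The set $\mcf{U}^+$ consists of those $U$ that have only trivial simulations.
\end{define}

As printed in~\cite{GYS}, the condition forbids every simulation. Some exemption must be intended, since $U'=U$, $V=\emptyset$ always satisfies~\eqref{eq:sim}. Exempting only one of our two trivial kinds, only their intersection, or nothing at all can only shrink $\mcf{U}^+$. The following statement therefore covers each of these readings.

\begin{theorem}[Graves, Yu and Spasojevic~\cite{GYS}]\label{thm:main}
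For every DM-MAC with finite alphabets, when Eve knows the code and the message but not the encoder's random choices,
\[
\Ca\ \ge\ \sup_{U\in\mcf{U}^+} I(Y;U|V=\emptyset).
\]
\end{theorem}

The proof shows that every rate below $C_\emptyset$ is achievable as soon as the right side is positive, in agreement with~\cite{Sangwan,BK}. It uses membership in $\mcf{U}^+$ only to find two values of $U$, which we name $0$ and $1$, such that
\begin{equation}\label{eq:gap}
W_{1,\emptyset}\notin\conv\{W_{0,v}:v\in\mcf{V}\}.
\end{equation}
In words, Eve cannot make a $0$ look like an undisturbed $1$. She may well be able to do the reverse. In the language of~\cite{BK,BPDK}, the channel is not distribution overwritable.

As an illustration, take the example of~\cite{GYS},
\[
P_{Y|X,V}=\begin{pmatrix}.9&.1&.1&0&0&.9\\ .1&.9&.9&0&0&.1\\ 0&0&0&1&1&0\end{pmatrix},
\]
with rows $y=0,1,2$ and columns $(x,v)=(0,\emptyset)$, $(1,\emptyset)$, $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$. Let $X$ be uniform when $U=0$, and let $X=0$ when $U=1$. Then $W_{1,\emptyset}(0)=.9$, while $W_{0,v}(0)\le .5$ for every $v$, so~\eqref{eq:gap} holds.

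After their theorem, the authors of~\cite{GYS} also comment on a different model, in which Eve sees $x^n$ itself. That model is not the subject of Theorem~\ref{thm:main}, and our construction does not apply to it.

\section{Achievability}\label{sec:achiev}

Rate $0$ is achieved with a single message, so fix $U\in\mcf{U}^+$ with $I(Y;U|V=\emptyset)>0$. By data processing this quantity is at most $C_\emptyset$. It therefore suffices to achieve every $R$ with $0<R<C_\emptyset$.

\subsection{Construction}

We first find the pair in~\eqref{eq:gap}. If there were none, then for all $u,u'$ some distribution $q(\cdot|u,u')$ on $\mcf{V}$ would satisfy
\[
\sum_v q(v|u,u')\,W_{u,v}=W_{u',\emptyset}.
\]
Averaging over $u$ shows that $P_U(u)P_U(u')q(v|u,u')$ is a simulation, so it is trivial. If $U=U'$ almost surely, then $U$ is constant, because $U$ and $U'$ are independent. If $V=\emptyset$ almost surely, then $W_{u,\emptyset}=W_{u',\emptyset}$ for all $u,u'$. Either way $I(Y;U|V=\emptyset)=0$, a contradiction. So~\eqref{eq:gap} holds for two values of $U$, necessarily distinct. The convex hull in~\eqref{eq:gap} is closed; let $2\delta>0$ be its distance from $W_{1,\emptyset}$.

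For large $n$, put
\[
s=\lceil 2\log_2 n\rceil,\qquad \ell=\lceil\sqrt n\,\rceil,\qquad N=n-4s\ell .
\]
Let $\mcf{M}$ be the set of polynomials over $\mathbb{F}_2$ of degree less than $nR$, so that $|\mcf{M}|=2^{\lceil nR\rceil}$. Since $N/n\to1$, Shannon's theorem with $R<R'<C_\emptyset$ gives a code of length $N$ for $\mcf{M}$ whose maximal error probability, when Eve is silent, is some $\eta_n\to0$.

Write the elements of the field $\mathbb{F}_{2^s}$ as strings of $s$ bits. For $m\in\mcf{M}$ and $k\in\mathbb{F}_{2^s}$, define the \emph{tag}
\[
t(m,k)=\bigl(k,\ m(k),\ \overline{k},\ \overline{m(k)}\bigr)\in\{0,1\}^{4s}.
\]
Every tag contains exactly $2s$ ones.

To send $m$, Alice transmits its codeword in the first $N$ channel uses. She then draws $K$ uniformly from $\mathbb{F}_{2^s}$ and sets $T=t(m,K)$. The remaining time is divided into $4s$ slots of length $\ell$. In slot $j$ she transmits independent letters with distribution $P_{X|U}(\cdot|T_j)$.

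Bob decodes the first $N$ outputs to a message $\hat M$. He computes the type $\hat P_j$ of the outputs in slot $j$, and reads $\hat T_j=1$ if $\|\hat P_j-W_{1,\emptyset}\|<\delta$ and $\hat T_j=0$ otherwise. His decision is
\[
\varphi(Y^n)=\begin{cases}\hat M&\text{if }\hat T=t(\hat M,k)\text{ for some }k,\\ \bad&\text{otherwise.}\end{cases}
\]

One estimate serves for both kinds of error. Fix any $m$ and $v^n$. Given $K$, the outputs $Y_i$ in slot $j$ are independent with distributions $W_{T_j,v_i}$. With $i$ ranging over that slot, the conditional mean of $\hat P_j$ is $Q_j=\frac1\ell\sum_i W_{T_j,v_i}$. The variance of an indicator is at most its mean, so
\[
E\bigl[\|\hat P_j-Q_j\|^2\bigm|K\bigr]\le\frac1{\ell^2}\sum_i\sum_y W_{T_j,v_i}(y)=\frac1\ell .
\]
Let $G$ be the event that $\|\hat P_j-Q_j\|<\delta$ in all $4s$ slots. By Markov's inequality and the union bound,
\begin{equation}\label{eq:G}
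\Pr\{G^c\}\le\beta_n:=\frac{4s}{\ell\delta^2}\longrightarrow0 .
\end{equation}
If $T_j=0$, then $Q_j$ lies in the convex hull in~\eqref{eq:gap}, so $\|Q_j-W_{1,\emptyset}\|\ge2\delta$. On $G$ the triangle inequality then forces $\hat T_j=0$. Hence, whatever Eve transmits,
\begin{equation}\label{eq:mono}
\hat T\le T\quad\text{on }G.
\end{equation}

\subsection{Reliability under no attack}

Let $v^n=\emptyset^n$. If $T_j=1$ then $Q_j=W_{1,\emptyset}$, so $\hat T_j=1$ on $G$. With~\eqref{eq:mono} this gives $\hat T=t(m,K)$ on $G$. If also $\hat M=m$, Bob outputs $m$. Therefore
\begin{equation}\label{eq:e1}
\Pr\{\varphi(Y^n)\ne m\mid m,\emptyset^n\}\le\eta_n+\beta_n .
\end{equation}

\subsection{Detection}

Now let $v^n$ be arbitrary. Suppose that $G$ occurs and that Bob accepts $\hat M\neq m$. By~\eqref{eq:mono}, for some $k$,
\[
t(\hat M,k)=\hat T\le t(m,K).
\]
Both tags have $2s$ ones, so they are equal. Thus $k=K$ and $\hat M(K)=m(K)$, that is, $K$ is a root of the nonzero polynomial $\hat M-m$.

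With $m$ and $v^n$ fixed, the first $N$ outputs are independent of $K$, and hence so is $\hat M$. For each value of $\hat M$ other than $m$, the polynomial $\hat M-m$ has fewer than $nR$ roots in $\mathbb{F}_{2^s}$. The probability that $K$ is one of them is at most $nR/2^s\le R/n$. Together with~\eqref{eq:G}, this gives
\begin{equation}\label{eq:e2}
\Pr\{\varphi(Y^n)\notin\{m,\bad\}\mid m,v^n\}\le\beta_n+\frac Rn .
\end{equation}
The bounds in~\eqref{eq:e1} and~\eqref{eq:e2} depend on neither $m$ nor $v^n$, and they tend to $0$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Discussion}

The proofs in~\cite{GYS,BK,BPDK} must control the probability that any one of exponentially many rival codewords passes Bob's test. In~\cite{GYS} this takes estimates for intersections of typical sets, a superexponential concentration bound for the codebook, and a case analysis of the resulting exponent. In~\cite{BK,BPDK} it takes a family of sets with controlled overlaps, an estimate of the effect of the overlaps on the test, and an exponential tail bound that outweighs the size of the family. The identification theorem is then needed to reach the full rate. Deducing Theorem~\ref{thm:main} along that route also requires Shannon's theorem and the passage from $\mcf{U}^+$ to~\eqref{eq:gap}, as our proof does.

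In Section~\ref{sec:achiev} the union bound runs over $O(\log n)$ slots instead of over codewords, which is why a variance computation is enough. The event $G$ makes no mention of rival tags, and~\eqref{eq:mono} rules them all out at once. The price is a tag occupying $O(\sqrt n\log n)$ channel uses, against $O(\log n)$ in~\cite{BK,BPDK}. This has no effect on the rate.

\end{document}
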